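# The Exact High-Probability Rate of Distributed Composite Mirror Descent with Sub-Weibull Noise: Averages and Last Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Shi and Yuan proved that the averaged iterates of distributed composite stochastic mirror descent (DCSMD), with stepsize $1/\sqrt{t+1}$ and sub-Weibull noise of tail parameter $\theta$, converge with probability $1-\delta$ at a rate with main term $\log^{2\theta}(T/\delta)\log^2T/\sqrt T$. They left non-ergodic convergence open. We show that the exact worst-case rate of this algorithm, over time-varying networks with mixing time $\tau$, is
$$\frac{(\tau+\log(1/\delta))\log T+\log^{2\theta}(1/\delta)}{\sqrt T}.$$
The last iterate of each agent has the same rate when the Bregman divergence is jointly convex. Under separate convexity alone, only a network constant is added to the numerator. This rests on a new estimate of disagreement in Bregman divergence. For a known horizon, we remove all factors $\log T$ and the global Lipschitz assumption.

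## I. Introduction

In distributed optimization, agents minimize a sum of private costs by alternating local computation with communication. Consensus-based subgradient methods [2], [3], dual averaging [4] and composite mirror descent [5] are standard tools for nonsmooth costs. A guarantee for one run of such a method must account for the horizon, the network and the tails of the gradient noise.

The closest work is that of Yu, Shi and Yuan [1]. They analyzed DCSMD with local regularizers, time-varying communication, unbounded domains and unclipped sub-Weibull noise. For two averages of an agent's iterates, their Theorems 2 and 3 give the rate
$$O\Big(\frac{\log^{2\theta}(T/\delta)\log^2T+\log^2(1/\delta)\log^{2(\theta-1)_+}(T/\delta)}{\sqrt T}\Big).\tag{1}$$
They prove no lower bound, and they list non-ergodic convergence as an open problem.

Last iterates are better understood for a single agent. Zamani and Glineur [6] introduced a moving comparison point, which Liu and Zhou [7] adapted to stochastic composite mirror descent. For $\theta\ge1$, Eldowa and Paudice [8] proved the last-iterate bound $\log T\log^{2\theta+1}(1/\delta)/\sqrt T$. On networks, Wu et al. [9] obtained optimal expected last-iterate rates for the Euclidean projected method, and [10] treats strongly convex costs on the whole space.

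Mirror descent on a network presents a further obstacle. A last-iterate proof needs comparison points that are close to the iterates in Bregman divergence, whereas the usual consensus estimates control only a norm. For the entropy, points that are arbitrarily close in norm can have arbitrarily large divergence.

The contributions are as follows.

- For the algorithm and stepsize of [1], we replace (1) by a bound that is tight jointly in $T$, $\delta$ and $\tau$. At fixed confidence, $\log^{2\theta+2}T$ becomes $\log T$. The lower bound shows that the product $\tau\log T$ occurs even without noise.
- We prove high-probability convergence of each agent's last iterate in the setting of [1]. The main new tool is a consensus estimate for every separately convex Bregman divergence. Its constant depends on neither the dimension nor the mirror map.
- For a known horizon, we obtain a last-iterate bound with leading term $\sqrt{(\tau+\log(1/\delta))/T}$ for every $\theta$. It requires Lipschitz continuity only on a ball around a solution.

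**Notation.** $\|\cdot\|$ is a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. We write $[m]=\{1,\dots,m\}$, $\operatorname{avg}_i=\frac1m\sum_{i=1}^m$, $\bar x_t=\operatorname{avg}_ix_{i,t}$ and $\Lambda=\log(e/\delta)$. The letter $C$ denotes constants that depend only on $\theta$. Throughout, $m,T\ge2$ and $0<\delta<1$.

## II. Problem setting

The agents $i\in[m]$ solve
$$\min_{x\in\mathcal X}F(x)=\sum_{i=1}^m[f_i(x)+\psi_i(x)],$$
where $\mathcal X$ is closed and convex, all functions are convex, and a minimizer $x^*$ exists. The error is measured by $\Delta(x)=[F(x)-F(x^*)]/m$.

Let $(\mathcal F_t)$ be the history of the run. At its $\mathcal F_{t-1}$-measurable iterate $x_{i,t}$, agent $i$ observes $\widehat g_{i,t}=g_{i,t}-\xi_{i,t}$, where $g_{i,t}\in\partial f_i(x_{i,t})$. The noises of different agents may be dependent.

**Assumption 1.** For some $\theta\ge1/2$ and $\kappa>0$,
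$$\mathbb E[\xi_{i,t}\mid\mathcal F_{t-1}]=0,\qquad\mathbb E\big[\exp\{(\|\xi_{i,t}\|_*/\kappa)^{1/\theta}\}\mid\mathcal F_{t-1}\big]\le2.$$

**Assumption 2.** The communication matrices $W_t$ are deterministic and doubly stochastic. For some integer $\tau\ge1$, every product of $\tau$ consecutive matrices has all entries at least $1/(2m)$.

This covers the $B$-connected networks with weights at least $\eta$ considered in [1]. For those networks, the entries of a product of $k$ matrices are within $2\gamma^{k-1}$ of $1/m$, where $\gamma=(1-\eta/(4m^2))^{1/B}$ [3, Lemma 3.2]. Hence $\tau=1+\lceil\log(4m)/(1-\gamma)\rceil$ is admissible.

**Assumption 3.** On $\mathcal X$, each $f_i$ is $G$-Lipschitz and each $\psi_i$ is $G_\psi$-Lipschitz. The subgradients used satisfy $\|g_{i,t}\|_*\le G$. We put $L=G+G_\psi$.

**Assumption 4.** The mirror map $\Phi$ is continuous and $1$-strongly convex on $\mathcal X$. It is continuously differentiable on a set $\mathcal X^\circ=\mathcal X\cap\mathcal U$ that contains the iterates, where $\mathcal U$ is open and convex and its closure contains $\mathcal X$. The divergence
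$$D(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$$
is *separately convex*: it is convex in $y\in\mathcal X^\circ$ for each $x\in\mathcal X$.

The setting of [1] corresponds to $\mathcal U=\mathbb R^n$, and the positive orthant accommodates the entropy. Any other strong convexity modulus can be absorbed into the norm. We call $D$ *jointly convex* if it is convex in $(x,y)$. This is a stronger property [11], shared by the Euclidean and Kullback–Leibler divergences.

The initial points are deterministic, and $R^2\ge\max_iD(x^*\|x_{i,1})$.

## III. Main results and discussions

With deterministic stepsizes $\alpha_t>0$, DCSMD [1], [5] is
$$y_{i,t}=\sum_j[W_t]_{ij}x_{j,t},\qquad x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\widehat g_{i,t},x\rangle+\psi_i(x)+\frac{D(x\|y_{i,t})}{\alpha_t}\Big\}.\tag{2}$$
We consider three outputs of agent $\ell$: the last iterate $x_{\ell,T}$ and the averages
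$$\widetilde x_\ell^T=\frac1T\sum_{t=1}^Tx_{\ell,t},\qquad\widehat x_\ell^T=\frac{\sum_{t=1}^T\alpha_tx_{\ell,t}}{\sum_{t=1}^T\alpha_t}.$$

We begin with a bound for arbitrary stepsizes. It uses one of two systems of weights.

- *Ergodic weights:* $w_t=(\sum_{s=1}^T\alpha_s)^{-1}$ for $0\le t\le T$, and $\omega_t=w_t\alpha_t$ for $t\in[T]$.
- *Terminal weights with offset $S>0$:* $w_t=(S+\sum_{s=t+1}^{T-1}\alpha_s)^{-1}$ for $0\le t<T$, $\omega_t=w_t\alpha_t$ for $1\le t<T$, and $\omega_T=1$.

For either system, let $\lambda=2^{-1/\tau}$ and define $q,a\in\mathbb R^T$ by
$$\Omega_s=\sum_{t=s+1}^T\lambda^{t-1-s}\omega_t,\qquad q_t=\alpha_t\omega_t,\qquad a_t=\alpha_t\Omega_t.$$
For $v\in\mathbb R^T$, put $\mathcal N_\theta(v)=\sqrt\Lambda\|v\|_2+\Lambda^\theta\|v\|_{\theta'}$, where $\theta'=1/(1-\theta)$ if $\theta<1$ and $\theta'=\infty$ otherwise. With the square root taken entrywise, set
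$$\mathcal B=w_0R^2+LR\Omega_0+L^2\|q\|_1+L(L+\kappa)\|a\|_1+L\kappa\mathcal N_\theta(a)+\kappa^2\mathcal N_\theta(\sqrt q)^2.$$
Finally, let $K=\tau$ if $D$ is jointly convex, and $K=m^3\tau^4$ otherwise.

**Theorem 1.** *Under Assumptions 1–4, fix $\ell\in[m]$. Each of the following holds with probability at least $1-\delta$.*

*(i) For ergodic weights, $\sum_{t=1}^T\omega_t\Delta(x_{\ell,t})\le C\mathcal B$.*

*(ii) For terminal weights, $\Delta(x_{\ell,T})\le C\mathcal B+SL^2/2$, provided that $D$ is jointly convex or that $\omega_t\le1/K$ for all $t<T$.*

The next theorem improves Theorems 2 and 3 of [1] and answers their non-ergodic question.

**Theorem 2.** *Under Assumptions 1–4, let $\alpha_t=1/\sqrt{t+1}$ and fix $\ell\in[m]$. For $x=\widetilde x_\ell^T$ and $x=\widehat x_\ell^T$, with probability at least $1-\delta$,*
$$\Delta(x)\le C\,\frac{R^2+L(L+\kappa)\tau\log T+\kappa^2(\Lambda\log T+\Lambda^{2\theta})}{\sqrt T}.\tag{3}$$
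*If $D$ is jointly convex, (3) also holds for $x=x_{\ell,T}$. Otherwise it holds for $x=x_{\ell,T}$ and $T\ge K^2$ after $L^2K$ is added to the numerator.*

None of the four terms in (3) can be reduced.

**Theorem 3.** *Let $\theta\ge1/2$, $\tau\ge2$, $\delta\le1/20$ and $R\ge0$, and suppose that*
$$\mathcal R:=\frac{R^2+(\tau+\Lambda)\log T+\Lambda^{2\theta}}{\sqrt T}\le1.$$
*There is an unconstrained Euclidean instance of Assumptions 1–4, with $G=\kappa=1$, $\psi_i=0$ and $O(\log T)$ agents, on which DCSMD with $\alpha_t=1/\sqrt{t+1}$ satisfies*
$$\mathbb P\{\Delta(x)\ge\mathcal R/C\}>\delta$$
*for every agent $\ell$ and each $x\in\{\widetilde x_\ell^T,\widehat x_\ell^T,x_{\ell,T}\}$.*

The factor $\log T$ disappears when the horizon is known. Define
$$Q^2=L(L+\kappa)\tau+\kappa^2\Lambda+\frac{L^2K^2+\kappa^2\Lambda^{2\max\{\theta,1\}}}T.$$

**Theorem 4.** *Under Assumptions 1–4, let $c>0$ and $\alpha_t=c(T+1-t)/T^{3/2}$. For each $\ell$, with probability at least $1-\delta$,*
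$$\Delta(x_{\ell,T})\le\frac C{\sqrt T}\Big(\frac{R^2}c+cQ^2\Big).\tag{4}$$
*For $\alpha_t=c/\sqrt T$, the average $\widetilde x_\ell^T$ satisfies (4) with $K$ replaced by $\tau$.*

**Corollary 1.** *Let $\mathcal U=\mathbb R^n$, $R>0$ and $c=R/Q$. There is a constant $C_1$, depending only on $\theta$, such that Theorem 4 remains true when Assumption 3 holds only on $\mathcal X'=\{x\in\mathcal X:\|x-x^*\|\le C_1\sqrt mR\}$. The resulting error is at most $CRQ/\sqrt T$.*

The corollary covers all finite convex costs and regularizers on $\mathbb R^n$, including least squares with an elastic net. Its stepsize depends on the local Lipschitz constant.

We now compare these results with earlier work. The constant in (1) grows like $(1-\gamma)^{-2}$ times a power of $m$ that increases with $\theta$. The bound (3) is linear in $\tau$ and has no other dependence on $m$. For a known horizon, [1, Theorem 4] contains the term $\log^{2\theta}(T/\delta)/\sqrt T$. In (4), the power $\Lambda^{2\theta}$ appears only at order $T^{-3/2}$. Compared with the expected Euclidean rates of [9], Theorem 4 holds with high probability and allows local regularizers and non-Euclidean mirror maps.

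**Remark 1.** Olshevsky [12] showed that stepsizes of order $1/\sqrt t$ do not give network-independent performance. Theorem 3 determines the worst-case size of the dependence. It is a statement about DCSMD, not about all algorithms. Primal–dual methods have a better network dependence in Euclidean geometry [13], [14].

**Remark 2.** Separate convexity cannot simply be deleted from Assumption 4, a possibility raised in [1]. On $[-1,1]$, let $\Phi(x)=x^2/2$ for $x\le0$ and $\Phi(x)=2x^2$ for $x\ge0$. Take $f_1(x)=x$, $f_2(x)=-4x$, exact averaging, no noise, no regularizers and $\alpha_t\le1$. From $y_{i,t}=0$, the agents move to $-\alpha_t$ and $\alpha_t$. A run started at $0$ therefore has mean $0$ forever, although $x^*=1$.

## IV. Preliminary lemmas and basic estimates

Put $h_i=f_i+\psi_i$ and $p_{i,t}=x_{i,t+1}-y_{i,t}$. We treat initialization as a step from $y_{i,0}=x^*$, and we set $\bar x_0=x^*$. Define
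$$b_{i,0}=\sqrt2R,\qquad b_{i,t}=\alpha_t(L+\|\xi_{i,t}\|_*)\ \ (t\ge1),\qquad b_t=(\operatorname{avg}_ib_{i,t}^2)^{1/2}.$$

**Lemma 1.** *For $t\ge0$, we have $D(y_{i,t}\|x_{i,t+1})\le b_{i,t}^2/2$ and $\|p_{i,t}\|\le b_{i,t}$. For $t\ge1$ and $u\in\mathcal X$,*
$$D(u\|x_{i,t+1})+\tfrac12\|p_{i,t}\|^2\le D(u\|y_{i,t})+b_{i,t}\|u-x_{i,t+1}\|,\tag{5}$$
$$\begin{aligned}\alpha_t[h_i(x_{i,t})-h_i(u)]\le{}&D(u\|y_{i,t})-D(u\|x_{i,t+1})+\tfrac12b_{i,t}^2\\&+\alpha_tL\|y_{i,t}-x_{i,t}\|+\alpha_t\langle\xi_{i,t},y_{i,t}-u\rangle.\end{aligned}\tag{6}$$

*Proof.* Drop the indices and write $x^+=x_{i,t+1}$. The function $\varphi=\alpha(\langle\widehat g,\cdot\rangle+\psi)$ is convex and $b$-Lipschitz. Optimality in (2) and the three-point identity give
$$D(u\|x^+)+D(x^+\|y)\le D(u\|y)+\varphi(u)-\varphi(x^+).$$
This implies (5). Taking $u=y$ gives $D(y\|x^+)\le b\|p\|-\|p\|^2/2\le b^2/2$, and hence $\|p\|\le b$. For $t=0$, these two bounds follow from the definition of $R$.

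For (6), insert $\varphi(y)-\varphi(x^+)\le(b^2+\|p\|^2)/2$ and
$$\varphi(u)-\varphi(y)\le\alpha\big[h(u)-h(x)+L\|y-x\|+\langle\xi,y-u\rangle\big]$$
into the same inequality. ∎

Let $\Psi(t,s)=W_t\cdots W_s$, with $\Psi(s-1,s)=I$. Let $\Pi$ be the matrix with all entries $1/m$. Unrolling (2) gives $\bar x_{t+1}=\bar x_t+\bar p_t$ and
$$x_{i,t}-\bar x_t=\sum_{s=0}^{t-1}\sum_j[\Psi(t-1,s+1)-\Pi]_{ij}\,p_{j,s}.\tag{7}$$

**Lemma 2.** *If $\Psi$ is a product of $k$ consecutive matrices, the absolute row and column sums of $\Psi-\Pi$ are at most $4\lambda^k$. With $E_t=4\sum_{s=0}^{t-1}\lambda^{t-1-s}b_s$, for $1\le r\le t$,*
$$\operatorname{avg}_i\|x_{i,t}-\bar x_t\|\le E_t,\qquad\operatorname{avg}_i\Big\|\sum_j[\Psi(t,r)]_{ij}x_{j,r}-\bar x_r\Big\|\le E_t.$$

*Proof.* Each product of $\tau$ matrices is the mean of $\Pi$ and a doubly stochastic matrix. Hence $\Psi-\Pi=2^{-\lfloor k/\tau\rfloor}(\Psi'-\Pi)$ with $\Psi'$ doubly stochastic, which proves the first claim. The first inequality follows from (7) and the column sums. The second follows in the same way, since its deviations are the rows of $\sum_{s<r}(\Psi(t,s+1)-\Pi)p_{\cdot,s}$. ∎

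We will often use $\sum_{k\ge0}\lambda^k\le2\tau$. The next lemma contains the geometry needed for last iterates. Its proof starts from the Hessian criterion for separate convexity in [11].

**Lemma 3.** *Assumption 4 implies the following.*

*(a) Let $z_k\in\mathcal X$ and $z_k'\in\mathcal X^\circ$ be finitely many points, and let $\pi_k>0$ sum to one. If $o=\sum_k\pi_k(z_k+z_k')/2$ and $x=o+\sum_k\mu_k(z_k'-z_k)\in\mathcal X$, then*
$$\sqrt{D(x\|o)}\le2\sum_k|\mu_k|\sqrt{D(z_k\|z_k')/\pi_k}.$$

*(b) Let $u,x,z,o\in\mathcal X^\circ$, and suppose that $D(u\|o),D(x\|o),D(z\|o)\le\rho^2$. For $0<\beta\le1$,*
$$D(u\|\beta x+(1-\beta)z)\le D(u\|x)+48\rho^2\log(1/\beta).$$

*Proof.* We first reduce to smooth $\Phi$. Work in the affine hull of $\mathcal X$, and let $Z$ have a smooth density with compact support in the interior. The convex function $\Phi_\varepsilon(x)=\mathbb E\,\Phi((1-\varepsilon)x+\varepsilon Z)$ is smooth on $\mathcal X$. Its divergence is
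$$\mathbb E\,D\big((1-\varepsilon)x+\varepsilon Z\,\big\|\,(1-\varepsilon)y+\varepsilon Z\big).$$
This is convex in $y$, and it tends to $D(x\|y)$ as $\varepsilon\to0$ for $y\in\mathcal X^\circ$. Both claims pass to the limit, so we may assume that $\Phi$ is smooth.

Write $H=\nabla^2\Phi$, $\langle v,v'\rangle_y=v^\top H(y)v'$ and $|v|_y^2=\langle v,v\rangle_y$. Convexity of $D(z\|\cdot)$ means $\nabla^3\Phi(y)[z-y]\preceq H(y)$. Along $y_s=z+e^{-s}(y-z)$, this reads $\frac d{ds}H(y_s)\preceq H(y_s)$. Therefore
$$H(\beta y+(1-\beta)z)\preceq H(y)/\beta\qquad(y,z\in\mathcal X).\tag{8}$$
In particular, the Hessian at any point of a segment is at least half the Hessian at its midpoint.

For (a), Taylor's formula and (8) give
$$D(x\|o)=\int_0^1(1-s)|x-o|^2_{o+s(x-o)}\,ds\le|x-o|_o^2.$$
They also give
$$D(z_k\|z_k')\ge\tfrac14|z_k'-z_k|^2_{(z_k+z_k')/2}\ge\tfrac{\pi_k}4|z_k'-z_k|_o^2.$$
The triangle inequality for $|\cdot|_o$ proves (a).

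For (b), consider the convex set $\mathcal C=\{v\in\mathcal X:D(v\|o)\le\rho^2\}$. For $v,v'\in\mathcal C$,
$$2\rho^2\ge\Phi(v)+\Phi(v')-2\Phi\big(\tfrac{v+v'}2\big)=\int_0^1\min\{s,1-s\}\,|v-v'|^2_{v+s(v'-v)}\,ds.$$
The midpoint bound then gives
$$|v-v'|_{(v+v')/2}\le4\rho.\tag{9}$$

Fix $y\in\mathcal C$, and set $y'=(y+z)/2$ and $y''=(y'+u)/2$. The gradient of $D(u\|\cdot)$ at $v$ is $H(v)(v-u)$. We use convexity of $D(u\|\cdot)$ on the segment from $y$ to $z$, and then convexity of $D(z\|\cdot)$ on the segment from $y'$ to $u$:
$$\begin{aligned}\langle u-y,z-y\rangle_y&\ge2\langle u-y',z-y'\rangle_{y'}\ge2\langle u-y',z-y''\rangle_{y''}\\&=\langle u-y',z-y\rangle_{y''}-|u-y'|^2_{y''}.\end{aligned}$$
The point $y''$ is the midpoint of $u$ and $y'$, and also of $(z+u)/2$ and $(y+u)/2$. By (9), $|u-y'|_{y''}\le4\rho$ and $|z-y|_{y''}\le8\rho$. Thus $\langle u-y,z-y\rangle_y\ge-48\rho^2$ for all $y\in\mathcal C$.

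Along $y_s=z+e^{-s}(x-z)\in\mathcal C$, we conclude that
$$\tfrac d{ds}D(u\|y_s)=-\langle u-y_s,z-y_s\rangle_{y_s}\le48\rho^2.$$
Integrating up to $s=\log(1/\beta)$ proves (b). ∎

The last lemma is a weighted sub-Weibull inequality of a known type [8], [15], [16]. We prove the form that we need.

**Lemma 4.** *Let $\vartheta\ge1/2$, and let $X_t$ be martingale differences with $\mathbb E[|X_t|^k\mid\mathcal F_{t-1}]\le k^{\vartheta k}$ for all real $k\ge2$. For deterministic $v\in\mathbb R_+^T$, with probability at least $1-\delta$,*
$$\max_{t\le T}\Big|\sum_{s\le t}v_sX_s\Big|\le C_\vartheta\,\mathcal N_\vartheta(v).$$

*Proof.* Expectations below are conditional on the past. We have $\mathbb E|X_t|^{j/\vartheta}\le(2j)^j$ for integers $j\ge1$. Summing the exponential series and rescaling by a constant, we may assume $\mathbb E\exp(|X_t|^{1/\vartheta})\le2$. It suffices to bound the upper tail with failure probability $2\delta$, and then to adjust $\delta$.

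Suppose $\vartheta<1$. Then $\mathbb Ee^{sX_t}\le\exp(C_\vartheta(s^2+s^{\vartheta'}))$ for $s\ge0$. For $s\le1/2$, this follows from $e^y\le1+y+\frac12y^2e^{y_+}$. For $s>1/2$, it follows from $s|X_t|\le|X_t|^{1/\vartheta}+s^{\vartheta'}$. Ville's inequality therefore bounds all partial sums by
$$C_\vartheta\big(s\|v\|_2^2+s^{\vartheta'-1}\|v\|_{\vartheta'}^{\vartheta'}\big)+\Lambda/s$$
with probability at least $1-\delta$. Take $s=\min\{\sqrt\Lambda/\|v\|_2,\Lambda^{1/\vartheta'}/\|v\|_{\vartheta'}\}$.

Suppose $\vartheta\ge1$. Normalize $\|v\|_\infty=1$ and put $V=\|v\|_2^2$. Let $C_0\ge1$, depending only on $\vartheta$, bound $\mathbb E[X_t^2\exp(|X_t|^{1/\vartheta}/2)]$. Set
$$b=(2\Lambda+2\log(C_0V))^\vartheta\le C_\vartheta(\Lambda^\vartheta+\sqrt V).$$
Markov's inequality gives $\sum_t\mathbb P(v_tX_t>b)\le C_0V\exp(-b^{1/\vartheta}/2)\le\delta$.

The variable $X_t'=\min\{v_tX_t,b\}$ has nonpositive mean. For $0<s\le\frac12b^{1/\vartheta-1}$, it satisfies $s(X_t')_+\le\frac12|X_t|^{1/\vartheta}$, so $\mathbb Ee^{sX_t'}\le\exp(C_0s^2v_t^2)$. With probability at least $1-\delta$, its partial sums are thus at most $C_0sV+\Lambda/s$. Choosing $s=\min\{\sqrt{\Lambda/V},\frac12b^{1/\vartheta-1}\}$ gives the bound $(C_0+1)\sqrt{\Lambda V}+b$. ∎

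## V. Deriving core high-probability bounds

### A. Consensus in Bregman divergence

The following estimate holds on every sample path.

**Proposition 1.** *For $i\in[m]$ and $t\ge1$,*
$$D(\bar x_{(t-\tau)_+}\|x_{i,t})\le Cm^3\tau^3\sum_{s=0}^{t-1}\lambda^{(t-1-s)/2}b_s^2.$$

*Proof.* Put $\Sigma=\sum_{s=0}^{t-1}\lambda^{(t-1-s)/2}b_s$. By Cauchy–Schwarz, it suffices to prove the bound $Cm^3\tau^2\Sigma^2$. Since $b_{j,s}\le\sqrt m\,b_s$,
$$\sum_{s=(t-\tau)_+}^{t-1}\max_jb_{j,s}\le\sqrt{2m}\,\Sigma.\tag{10}$$

If $t\le\tau$, all iterates up to time $t$ are within $\sqrt{2m}\,\Sigma$ of $x^*$. Separate convexity and (5) then give $D(x^*\|x_{i,t})\le R^2+2m\Sigma^2\le3m\Sigma^2$. Assume from now on that $t>\tau$.

*Step 1: a center for the recent iterates.* Define
$$\pi_s=\frac{\lambda^{t-1-s}}{\sum_{k=0}^{t-1}\lambda^k},\qquad o=\sum_{s=0}^{t-1}\sum_j\frac{\pi_s}m\,\frac{y_{j,s}+x_{j,s+1}}2.$$
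Then $\pi_s\ge\lambda^{t-1-s}/(2\tau)$ and $\sum_{s'\le s}\pi_{s'}\le\lambda^{t-1-s}$. For $k\in[m]$ and $t-\tau\le r\le t$,
$$x_{k,r}-o=(x_{k,r}-\bar x_r)-\sum_{s=r}^{t-1}\bar p_s+\sum_{s=0}^{t-1}\Big(\frac{\pi_s}2+\sum_{s'<s}\pi_{s'}\Big)\bar p_s.$$
By (7) and Lemma 2, this equals $\sum_{s,j}\mu_{j,s}p_{j,s}$ with $\sum_j|\mu_{j,s}|\le9\lambda^{t-1-s}$. Lemma 1 gives $D(y_{j,s}\|x_{j,s+1})\le mb_s^2/2$. Hence Lemma 3(a) yields
$$D(x_{k,r}\|o)\le\rho^2,\qquad\rho=18m\sqrt\tau\,\Sigma.$$
The same bound holds on the convex hull of these iterates. By strong convexity, this hull has diameter at most $2\sqrt2\rho$.

*Step 2: transport along a communication path.* Fix $j$ and let $u=x_{j,t-\tau}$. The entry $[\Psi(t-1,t-\tau)]_{ij}\ge1/(2m)$ is a sum over $m^{\tau-1}$ paths. Some path $j=j_{t-\tau},\dots,j_t=i$ therefore satisfies
$$\prod_{r=t-\tau}^{t-1}[W_r]_{j_{r+1}j_r}\ge\frac1{2m^\tau}.$$
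Apply Lemma 3(b) to each averaging step on this path, and (5) to each mirror step:
$$D(u\|x_{j_{r+1},r+1})\le D(u\|x_{j_r,r})+48\rho^2\log\frac1{[W_r]_{j_{r+1}j_r}}+2\sqrt2\rho\,b_{j_{r+1},r}.$$
The divergence at the start of the path is zero. Summing and using (10) gives
$$D(x_{j,t-\tau}\|x_{i,t})\le48\rho^2\log(2m^\tau)+4\sqrt m\,\rho\Sigma\le Cm^3\tau^2\Sigma^2.$$
Finally, average over $j$ and use convexity in the first argument. ∎

### B. A Lyapunov recursion

Let $T'=T$ for ergodic weights and $T'=T-1$ for terminal weights. We define comparison points $u_{i,t}$ and numbers $\Gamma_t,J_t\ge0$ for $t\le T'$.

For ergodic weights, set $u_{i,t}=x^*$, $\Gamma_t=\sum_{s=1}^t\omega_s\Delta(\bar x_s)$ and $J_t=0$.

For terminal weights, we adapt the moving comparison point of [6], [7] by passing it through the network. Let
$$v_{i,t}=\begin{cases}x_{i,t}&\text{if $D$ is jointly convex},\\\bar x_{(t-\tau)_+}&\text{otherwise},\end{cases}$$
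and define
$$u_{i,0}=x^*,\qquad u_{i,t}=\sum_j[W_t]_{ij}\frac{u_{j,t-1}+\omega_tv_{j,t}}{1+\omega_t}.$$
Set $\Gamma_t=\Delta(\bar u_t)$ and $J_t=\operatorname{avg}_iD(v_{i,t}\|x_{i,t})$. In the jointly convex case $J_t=0$. In the other case $u_{i,t}$ does not depend on $i$.

For both systems of weights, $u_{i,t}$ is $\mathcal F_{t-1}$-measurable. Define
$$Z_t=\Gamma_t+w_t\operatorname{avg}_iD(u_{i,t}\|x_{i,t+1}),\qquad\widetilde Z_t=\Gamma_{t-1}+w_t\operatorname{avg}_iD(u_{i,t}\|y_{i,t}),$$
$$\mathcal M_t=\omega_t\operatorname{avg}_i\langle\xi_{i,t},y_{i,t}-u_{i,t}\rangle.$$

**Proposition 2.** *Under the hypotheses of Theorem 1, $Z_0\le w_0R^2$, and for $t\in[T']$,*
$$\widetilde Z_t\le Z_{t-1}+\omega_tw_{t-1}J_t,\tag{11}$$
$$Z_t\le\widetilde Z_t+\tfrac12w_tb_t^2+4L\omega_tE_t+\mathcal M_t.\tag{12}$$
*Moreover,*
$$\sum_{t=1}^{T'}\omega_tw_{t-1}J_t\le C\sum_{s=0}^{T'}w_sb_s^2.\tag{13}$$

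*Proof.* The bound on $Z_0$ is immediate. Apply (6) with $u=u_{i,t}$, multiply by $w_t$ and average over $i$. Lemma 2 gives $\operatorname{avg}_i\|y_{i,t}-x_{i,t}\|\le2E_t$ and $\operatorname{avg}_ih_i(x_{i,t})\ge F(\bar x_t)/m-LE_t$. Thus (12) follows once we show
$$\Gamma_t-\Gamma_{t-1}\le\omega_t\big[F(\bar x_t)/m-\operatorname{avg}_ih_i(u_{i,t})+LE_t\big].\tag{14}$$
For ergodic weights, (13) and (14) hold by definition. Inequality (11) follows from separate convexity and double stochasticity. It remains to treat terminal weights, for which $w_t=(1+\omega_t)w_{t-1}$.

*Proof of (11).* Applying $W_t$ to both arguments does not increase the average divergence. This uses joint convexity in the first case. In the second case the first argument is common to all agents, so separate convexity suffices. Convexity in the first argument then gives (11).

*Proof of (14).* Since $(1+\omega_t)\bar u_t=\bar u_{t-1}+\omega_t\bar v_t$, convexity of $F$ gives
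$$\Gamma_t-\Gamma_{t-1}\le\omega_t[\Delta(\bar v_t)-\Delta(\bar u_t)].$$
By Lipschitz continuity, it now suffices to show
$$\|\bar v_t-\bar x_t\|+\operatorname{avg}_i\|u_{i,t}-\bar u_t\|\le E_t.$$
In the jointly convex case, the first term vanishes. The array $u_{\cdot,t}$ is a convex combination of the constant array $x^*$ and the arrays $\Psi(t,r)x_{\cdot,r}$ with $r\le t$, so Lemma 2 bounds the second term. In the other case, the second term vanishes and the first is at most $\sum_{s=(t-\tau)_+}^{t-1}b_s\le E_t$.

*Proof of (13).* Only the second case needs an argument. There $\omega_t\le1/K$, so $w_{t-1}\le e^{(t-1-s)/K}w_s$ for $s<t$. By Proposition 1, the left side of (13) is at most
$$\frac{Cm^3\tau^3}K\sum_{s=0}^{T'}w_sb_s^2\sum_{k\ge0}\big(e^{1/K}\lambda^{1/2}\big)^k.$$
Since $K=m^3\tau^4\ge8\tau$, the geometric series is at most $C\tau$. ∎

### C. High-probability estimates for $Z_t$

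We normalize the martingale by a running maximum, as in [17], [8] and [1].

**Proposition 3.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*
$$\max_{t\le T'}Z_t+L\sum_{t=1}^T\omega_t\|x_{\ell,t}-\bar x_t\|\le C\mathcal B.$$

*Proof.* Put $\chi_t=(\operatorname{avg}_i\|\xi_{i,t}\|_*^2)^{1/2}$ and $P_t=\max_{s\le t}\widetilde Z_s$. The sequence $P_t$ is predictable and nondecreasing. Cauchy–Schwarz, strong convexity and $\Gamma_{t-1}\ge0$ give $|\mathcal M_t|\le\sqrt{2q_tP_t}\,\chi_t$. Hence $X_t=\mathcal M_t/\sqrt{2q_tP_t}$, with $0/0=0$, is a martingale difference satisfying $|X_t|\le\chi_t$.

Let $Y=\max_{t\le T'}|\sum_{s\le t}\sqrt{q_s}X_s|$. Summation by parts gives
$$\Big|\sum_{s\le t}\mathcal M_s\Big|\le2\sqrt{2P_{T'}}\,Y\le\tfrac12P_{T'}+4Y^2.$$
Now sum (11) and (12), and use (13) together with $\sum_t\omega_tE_t=4\sum_s\Omega_sb_s$. Every $Z_t$ and $\widetilde Z_t$ is at most $\mathcal A+\frac12P_{T'}+4Y^2$, where
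$$\mathcal A=C\sum_{s=0}^{T'}w_sb_s^2+16L\sum_{s=0}^{T-1}\Omega_sb_s.$$
It follows first that $P_{T'}\le2\mathcal A+8Y^2$, and then that $\max_tZ_t\le2\mathcal A+8Y^2$.

By (7) and the row sums in Lemma 2,
$$\sum_{t=1}^T\omega_t\|x_{\ell,t}-\bar x_t\|\le4\sqrt2R\,\Omega_0+4\sum_{s\ge1}a_s(L+\chi_s'),$$
where $\chi_s'$ is a convex combination of the $\|\xi_{j,s}\|_*$ with deterministic weights. Also $b_s\le\alpha_s(L+\chi_s)$ for $s\ge1$. The quantity in the proposition is therefore at most a constant times
$$w_0R^2+LR\Omega_0+L^2(\|q\|_1+\|a\|_1)+L\sum_ta_t(\chi_t+\chi_t')+\sum_tq_t\chi_t^2+Y^2.$$

By Assumption 1 and Jensen's inequality, the conditional $k$th moments of $\chi_t$ and $\chi_t'$ are at most $(C\kappa k^\theta)^k$ for $k\ge2$. Apply Lemma 4 with exponent $\theta$ to $X_t$ and to the conditionally centered $\chi_t+\chi_t'$. Apply it with exponent $2\theta$ to the conditionally centered $\chi_t^2$. With probability at least $1-\delta$,
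$$Y\le C\kappa\mathcal N_\theta(\sqrt q),\qquad\sum_ta_t(\chi_t+\chi_t')\le C\kappa\big(\|a\|_1+\mathcal N_\theta(a)\big),$$
$$\sum_tq_t\chi_t^2\le C\kappa^2\big(\|q\|_1+\sqrt\Lambda\|q\|_2+\Lambda^{2\theta}\|q\|_\infty\big)\le C\kappa^2\mathcal N_\theta(\sqrt q)^2.$$
Substitution completes the proof. ∎

## VI. Proofs of main theorems

**Proof of Theorem 1.** For ergodic weights, $\sum_t\omega_t\Delta(\bar x_t)\le Z_T$. For terminal weights, $w_{T-1}=1/S$, and so
$$\Delta(\bar x_T)\le\Gamma_{T-1}+L\operatorname{avg}_i\|x_{i,T}-u_{i,T-1}\|\le Z_{T-1}+SL^2/2.$$
Now use $\Delta(x_{\ell,t})\le\Delta(\bar x_t)+L\|x_{\ell,t}-\bar x_t\|$ and Proposition 3. In the terminal case, recall that $\omega_T=1$. ∎

**Proof of Theorem 2.** For terminal weights take $S=3K/\sqrt T$. Then $w_t\le\sqrt T/(T-t+2K)$. If $T/4\le t+1\le T$, this gives $\omega_t\le2/(T-t+2K)$. If $t+1<T/4$, it gives $\omega_t\le4/(3\sqrt{(t+1)T})$. In particular, $\omega_t\le1/K$ for all $t<T$ when $T\ge K^2$.

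For both systems of weights and every $T$, we thus have $w_0\le C/\sqrt T$, $\omega_T\le1$ and
$$\omega_t\le\frac C{\sqrt{tT}}+\frac C{T-t+\tau}\qquad(t<T).$$
We use two elementary estimates:
$$\sum_{t>s}\frac{\lambda^{t-1-s}}{\sqrt t}\le\frac{C\tau}{\sqrt{s+\tau}},\qquad\lambda^{T-1-s}+\sum_{t=s+1}^{T-1}\frac{\lambda^{t-1-s}}{T-t+\tau}\le\frac{C\tau}{T-s+\tau}.\tag{15}$$
The first holds because the sum is at most both $C\sqrt\tau$ and $2\tau/\sqrt{s+1}$. The second follows from $\frac{T-s+\tau}{T-t+\tau}\le1+\frac{t-s}\tau$. Consequently,
$$\Omega_s\le\frac{C\tau}{\sqrt{T(s+\tau)}}+\frac{C\tau}{T-s+\tau}.$$
For $s<T/2$, the second term is at most a constant times the first. With $d_t=\min\{t,T+1-t\}$, we obtain
$$\Omega_0\le C\sqrt{\frac\tau T},\qquad q_t\le\frac C{d_t\sqrt T},\qquad a_t\le\frac C{\sqrt T}\min\Big\{\frac\tau{d_t},\sqrt{\frac\tau{d_t}}\Big\}.$$
Thus $\|q\|_1\le C\log T/\sqrt T$, $\|a\|_1\le C\tau\log T/\sqrt T$ and $LR\Omega_0\le C(R^2+L^2\tau)/\sqrt T$.

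Let $N=\mathcal N_\theta((d_t^{-1/2})_t)$. Then $N^2\le C(\Lambda\log T+\Lambda^{2\theta})$. Indeed, for $\theta>1/2$ the $\theta'$-norm of this vector is bounded, and for $\theta=1/2$ the two terms of $\mathcal N_\theta$ coincide. Hence
$$L\kappa\mathcal N_\theta(a)+\kappa^2\mathcal N_\theta(\sqrt q)^2\le C\,\frac{L\kappa\sqrt\tau N+\kappa^2N^2}{\sqrt T}\le C\,\frac{L^2\tau+\kappa^2N^2}{\sqrt T}.$$
So $\mathcal B$ is bounded by the right side of (3). Theorem 1(ii) gives the last-iterate claims. Theorem 1(i) and convexity give the claim for $\widehat x_\ell^T$. They also give it for $\widetilde x_\ell^T$, because $\Delta\ge0$ and the ergodic weights satisfy $1/T\le3\omega_t$. ∎

**Proof of Theorem 3.** It suffices to give one instance for each of the four terms in $\mathcal R$ and to select the largest term. The hypothesis $\mathcal R\le1$ implies $T>1000$ and $\tau\le\sqrt T$. Let $\Phi=\frac12\|\cdot\|_2^2$ and
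$$\mu=\frac1{4\sqrt T},\qquad\phi(r)=\int_0^{|r|}\min\{\mu s,1\}\,ds.$$
We use three facts.

- $\phi$ increases with $|r|$, and $\phi(r)=r^2/(8\sqrt T)$ for $|r|\le4\sqrt T$.
- A gradient step on $\phi(\|v\|_2)$ multiplies $v$ by a number in $[1-\mu\alpha_t,1]$. The product of these numbers over $t\le T$ is at least $1/2$.
- Each of the three outputs gives total weight at least $1/4$ to the times $t\ge T/2$.

*The network term.* The instance is noiseless. At each dyadic time scale, the network turns the disagreement in a new direction, and this displaces a new coordinate of the common state.

Put $\nu=\lfloor\tau/2\rfloor$ and $M=\lfloor\log_2(T/(8\nu))\rfloor\ge(\log T)/C$. Index the agents by $(i,\epsilon)\in\mathbb Z_{M+1}\times\{\pm1\}$. The variable is $(z,v)$, where $z$ is indexed by $\mathbb Z_{M+1}$ and $v\in\mathbb R^M$. Set
$$f_{i,\epsilon}(z,v)=-\epsilon z_i+\tfrac14\max_{j\in[M]}\big(\epsilon z_{i+j}-2^{-j/2}v_j\big)_++\phi(\|v\|_2).$$
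The linear terms cancel in the sum. Hence the origin is optimal, and $\Delta(z,v)\ge\phi(\|v\|_2)$. All agents start at the origin. If the maximum is zero, the oracle uses the zero subgradient for it. Otherwise it uses the smallest maximizing index, which we call active.

Divide time into periods $t_r+1,\dots,t_r+2\nu$, where $t_r=2\nu r$ and $r\ge0$. The matrices are as follows.

- $W_{t_r+1}=\Pi$ for every $r$.
- If $2^{j-1}\le r<2^j$ with $j\in[M]$, then at time $t_r+\nu+1$ agent $(i,\epsilon)$ gives weight $1/2$ to itself and $1/2$ to $(i+j,\epsilon)$.
- All other matrices are the identity.

Any $\tau$ consecutive matrices multiply to $\Pi$, so Assumption 2 holds.

By symmetry, all agents have the same $v$ and the same relative coordinates $\zeta_k=\epsilon z_{i+k}$. The matrix $\Pi$ resets $\zeta$ to zero, and the shift by $j$ replaces $\zeta_k$ by $(\zeta_k+\zeta_{k-j})/2$. The gradient step adds $\alpha_t$ to $\zeta_0$ and contracts $v$. If $k$ is active at the state before mixing, the step also subtracts $\alpha_t/4$ from $\zeta_k$ and adds $2^{-k/2}\alpha_t/4$ to $v_k$. In particular, $v\ge0$ at all times.

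Fix a period with $2^{j-1}\le r<2^j$, and put $\sigma=\sum_{t=t_r+1}^{t_r+\nu}\alpha_t$. At times $t_r+2,\dots,t_r+\nu+1$, we have $-\sigma/4\le\zeta_k\le0$ for all $k\ne0$, so no index is active. At the last of these times $\zeta_0=\sigma$. The shift then produces $\zeta_j\ge3\sigma/8$ and $\zeta_k\le0$ for $k\notin\{0,j\}$.

The stepsizes decrease, so $\zeta_j\ge\sigma/8$ at the $\nu$ times $t_r+\nu+2,\dots,t_r+2\nu+1$. At each of them, $j$ is active unless $v_j\ge2^{j/2}\sigma/8$. All stepsizes involved are at least $\frac12(\nu2^j)^{-1/2}$, so this threshold is at least $\sqrt\nu/16$. Thus either $v_j$ reaches $\sqrt\nu/16$ during these $2^{j-1}$ periods, or it receives increments totaling at least
$$2^{j-1}\nu\cdot\frac{2^{-j/2}}4\cdot\frac1{2\sqrt{\nu2^j}}=\frac{\sqrt\nu}{16}.$$
All this is complete by time $2\nu2^M+2\le T/2$. After the contractions, $v_j\ge\sqrt\nu/32$ for every $j$ and all $t\in[T/2,T]$. Each output therefore has $\|v\|_2\ge\sqrt{M\nu}/128$, and its error is at least $\tau\log T/(C\sqrt T)$.

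These costs are $3$-Lipschitz. Replacing $f(x)$ by $f(3x)/9$ divides the iterates by $3$ and the errors by $9$, and gives $G=1$.

*The other terms.* Take two identical agents on $\mathbb R$, with $W_t=\Pi$, $f_i=\phi$ and common noise. Their state follows $x_{t+1}=x_t-\alpha_t\phi'(x_t)+\alpha_t\xi_t$.

For $R^2$, take $x_1=R$ and no noise. Every iterate is at least $R/2$, so the error is at least $R^2/(32\sqrt T)$.

For $\Lambda^{2\theta}$, take $x_1=0$. Let $\xi_1=\pm(\log\frac1{4\delta})^\theta$ with probability $2\delta$ each and $\xi_1=0$ otherwise, and let all later noises vanish. Assumption 1 holds with $\kappa=1$. With probability $2\delta$, all outputs are at least $\Lambda^\theta/C$, so their errors are at least $\Lambda^{2\theta}/(C\sqrt T)$.

For $\Lambda\log T$, take $x_1=0$ and independent centered Gaussian noises. Their variance, at most $1$ and depending only on $\theta$, is chosen so that Assumption 1 holds with $\kappa=1$. Consider the linear recursion
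$$x_1'=0,\qquad x_{t+1}'=(1-\mu\alpha_t)x_t'+\alpha_t\xi_t.$$
In each of its three outputs, the coefficient of $\xi_s$ is at least $\alpha_s/8$ for $s<T/2$. Each output is therefore a centered Gaussian with variance at least $(\log T)/C$. It exceeds $\sqrt{\Lambda\log T}/C$ with probability at least $3\delta$.

Each $x_t'$ with $t\le T$ has variance at most $\log T$. Since $\Lambda\log T\le\sqrt T$,
$$\mathbb P\Big\{\max_{t\le T}|x_t'|>4\sqrt T\Big\}\le2Te^{-8T/\log T}\le\delta.$$
Outside this event $x_t=x_t'$ for all $t\le T$. The error is thus at least $\Lambda\log T/(C\sqrt T)$ with probability at least $2\delta$. ∎

**Proof of Theorem 4.** For the linearly decreasing stepsize, which comes from [6], take $S=3cK^2/T^{3/2}$. With $k=T+1-t\ge2$, the terminal weights satisfy
$$\frac1{w_t}\ge\frac{c(2K^2+k^2/4)}{T^{3/2}},\qquad\omega_t\le\frac k{2K^2+k^2/4}\le\min\Big\{\frac1K,\frac C{T-t+\tau}\Big\}.$$
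By (15), $\Omega_s\le C\tau/(T-s+\tau)$. For either stepsize in the theorem, the ergodic weights satisfy $\omega_t\le2/T$ and $\Omega_s\le4\tau/T$. In all these cases,
$$w_0\le\frac C{c\sqrt T},\qquad\Omega_0\le\frac{C\tau}T,\qquad q_t\le\frac{Cc}{T^{3/2}},\qquad a_t\le\frac{Cc\tau}{T^{3/2}}.$$
Distinguishing $\Lambda\le T$ from $\Lambda>T$ shows that $\mathcal N_\theta(\mathbf1)^2\le C(\Lambda T+\Lambda^{2\max\{\theta,1\}})$. The mixed terms satisfy
$$\frac{LR\tau}T\le\frac{R^2}{c\sqrt T}+\frac{cL^2\tau^2}{T^{3/2}},\qquad L\kappa\tau\mathcal N_\theta(\mathbf1)\le L^2\tau^2+\kappa^2\mathcal N_\theta(\mathbf1)^2.$$
Hence $\mathcal B$ is bounded by the right side of (4) with $\tau$ in place of $K$. Theorem 1 gives both claims, and $SL^2/2$ supplies the term containing $K^2$. ∎

**Proof of Corollary 1.** Consider an auxiliary run on $\mathcal X'$. It uses the oracle answers of the true run while the two runs agree, and exact subgradients afterwards. Assumptions 1–4 hold for it, so Theorem 4 applies.

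Apply Proposition 3 to this run with ergodic weights. For either stepsize, $w_t\ge1/(c\sqrt T)$. The preceding proof and $c=R/Q$ give $\mathcal B\le CR^2/(c\sqrt T)$. Hence, with probability at least $1-\delta$,
$$\|x_{i,t}-x^*\|^2\le2m\operatorname{avg}_jD(x^*\|x_{j,t})\le CmR^2\qquad(i\in[m],\ t\le T).$$
For $C_1$ large enough, the added ball constraint is never active on this event. By convexity, every auxiliary step then also solves (2) on $\mathcal X$, and the two runs coincide by induction. We use both high-probability statements at level $\delta/2$, which changes only the constants. ∎

## VII. Conclusions and discussions

We have determined the worst-case high-probability rate of DCSMD with stepsize $1/\sqrt{t+1}$, jointly in the horizon, the confidence level and the mixing time. The result covers both averages and, for jointly convex divergences, the last iterate. Under separate convexity alone, the last iterate has the same dependence on $T$ and $\delta$.

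Two questions about the network remain open. We do not know whether the additive constant $m^3\tau^4$ is needed without joint convexity. Also, the instance that forces $\tau\log T$ uses a time-varying network with a number of agents of order $\log T$, so a fixed undirected network might admit a smaller coefficient of $\log T$.
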